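\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\partial}

\begin{document}

\title{A Short Proof of the Free Boundary Theorem for\\ Optimal Investment with Stopping, with Its Exact Range of Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jian-Li-Yi (2014) studied a finite horizon investment and stopping problem with power utility, constant market coefficients and nonnegative wealth. We give a short proof of their main theorem, under their condition on the parameters and with one necessary correction. After a dual transformation, the free boundary is given by an infimum of ratios of two expectations. Its monotonicity, its terminal value and a Lipschitz bound can be read off from this formula. One contraction in complex time then shows that the boundary is real analytic before maturity wherever it lies at positive wealth. No penalization, Schauder estimate or boundary Harnack inequality is used. The correction concerns long horizons: smoothness on all of $[0,T)$, as originally stated, holds if and only if $T\le T^*$, where $T^*$ is the finite time to maturity at which the boundary reaches zero wealth.

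\vspace{0.2cm}
\noindent{\bf MSC Classification (2020):} 35R35; 60G40; 91G10.
\end{abstract}

\section{Introduction}

A manager who chooses both a portfolio and a date at which to liquidate it faces a mixed control and stopping problem. In a complete market, Karatzas-Wang (2000) used convex duality to pass from such problems to pure stopping problems. Jian-Li-Yi (2014) examined the payoff $(x+K)^\gamma/\gamma$ on a finite horizon $[0,T]$, under condition \eqref{cond} below. Their main result (Theorem 6.1 of the arXiv version) states that the wealth level $g(t)$ below which the manager stops is increasing, has an explicit terminal value, and belongs to $C[0,T]\cap C^\infty[0,T)$. Other payoffs are treated in Guan-Li-Xu-Yi (2015) and Ma-Xing-Zheng (2018).

The original proof solves a dual obstacle problem by penalization and applies comparison principles to the solution and its derivatives. For the continuity and smoothness of the boundary, which are the hardest part, it refers to the method of Friedman (1975) without details. Recent proofs in related models still use penalization and comparison, and then gain derivatives through the higher order boundary Harnack inequality (see Ha-Jeon-Ok (2026) and Ha-Jeon (2026)). Probabilistic arguments give Lipschitz boundaries in De Angelis-Stabile (2019) and, by way of Pitman's theorem, $C^1$ boundaries in De Angelis-Lamberton (2024).

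Our proof has two steps. First, we write the dual boundary as an infimum of ratios. Truncating a stopping time and applying Jensen's inequality then give monotonicity, local Lipschitz continuity and the terminal value, without any differential equation. Second, the bounded derivative of the boundary solves a scalar Volterra equation. This equation is a contraction both on bounded measurable functions and on bounded holomorphic functions, so the two fixed points agree. We thus pass from Lipschitz to analytic at once, with no $C^1$ stage and no induction on the order of the derivative.

The ratio also shows that the original statement needs a correction. There is a finite $T^*>0$, independent of $T$, such that the statement is true in full for $T\le T^*$. For $T>T^*$ every assertion survives except smoothness at the single time $T-T^*$, where $g$ leaves zero, and there smoothness is false. Theorem \ref{main} covers both cases.

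Several ingredients are borrowed. The duality argument is that of Karatzas-Wang (2000), and the ratio is a finite horizon form of the index of Gittins (1979). Our truncation is a finite difference version of the use of Markov's inequality in De Angelis-Stabile (2019). Lemma \ref{fit} is close to Proposition 2.6 of De Angelis-Lamberton (2024). Volterra equations and contractions are classical for the Stefan problem and the American put (see Friedman (1959) and Chen-Chadam (2007)). An equation like \eqref{first} appears in Ma-Xing-Zheng (2018), and we convert it to the second kind as Peskir (2002) does for first passage densities. Analyticity is known for Stefan fronts (see Friedman (1976) and Rubinstein-Fasano-Primicerio (1980)), and iteration in complex time is a standard device (see Masuda (1967)). What we add is a route through these ideas that needs no prior regularity theory for free boundaries, together with the correction.

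Section 2 describes the model and Section 3 its dual. The two steps occupy Sections 4 and 5. Section 6 returns to the manager's problem and proves the main theorem, and Section 7 closes with a comment on the method.

\section{Model Formulation}

\subsection{The manager's problem}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. The interest rate $r>0$, the vector $\mu$ of excess returns and the invertible volatility matrix $\sigma$ are constant. A portfolio $\pi$ is a progressively measurable process with square integrable paths, and it generates the wealth
\[
dX_t=(rX_t+\mu^\top\pi_t)\,dt+\pi_t^\top\sigma\,dW_t .
\]
Let $K>0$, $0<\gamma<1$ and $U(x)=x^\gamma/\gamma$. Starting from $X_t=x\ge0$, the manager's value is
\begin{equation}\label{value}
V(x,t)=\sup_{\pi,\tau}\E\big[e^{-r(\tau-t)}U(X_\tau+K)\big],
\end{equation}
where $\tau$ is a stopping time with values in $[t,T]$ and $X\ge0$ up to time $\tau$.

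\subsection{HJB equation}

With $a=|\sigma^{-1}\mu|$, the HJB equation associated with \eqref{value} is
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\min\Big\{-\p_tV+\dfrac{a^2}{2}\dfrac{(\p_xV)^2}{\p_{xx}V}-rx\p_xV+rV,\;\;V-U(x+K)\Big\}=0,\quad x>0,\ 0<t<T,\\[3mm]
V(0,t)=U(K),\qquad V(x,T)=U(x+K).
\end{array}\right.
\end{equation}
The free boundary is the boundary of the exercise region $\{V=U(x+K)\}$. As in Jian-Li-Yi (2014), we assume throughout that
\begin{equation}\label{cond}
r(1-\gamma)<\frac{a^2\gamma}{2(1-\gamma)}<r .
\end{equation}
In terms of the constants
\[
p=\frac{\gamma}{1-\gamma},\qquad \lambda=\frac{a^2}{2}p(p+1)-r,\qquad z_0=\frac{prK}{\lambda},\qquad \kappa=a(p+1),\qquad m=a\Big(p+\frac12\Big),
\]
condition \eqref{cond} says that $\lambda>0$ and $z_0>K$.

\section{Dual transformation}

The conjugate of the payoff is
\begin{equation}\label{fenchel}
\varphi(y)=\max_{x\ge-K}\big[U(x+K)-xy\big]=\frac1p\,y^{-p}+Ky,\qquad y>0,
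\end{equation}
with maximizer $x=-\varphi'(y)=y^{-p-1}-K$. We write $s$ for the time to maturity and start all processes at time $0$. Put
\[
L_t=\frac1a(\sigma^{-1}\mu)^\top W_t+\frac a2\,t,\qquad Y_t=ye^{-aL_t},\qquad
u(y,s)=\sup_{\tau\le s}\E\big[e^{-r\tau}\varphi(Y_\tau)\big].
\]
Both $Y$ and $M_t=e^{paL_t-(r+\lambda)t}$ are exponential martingales. Let $\Q$ be the measure with density process $M$ on the horizon under consideration. By Girsanov's theorem, $\widetilde W_t=L_t-mt$ is a $\Q$-Brownian motion. Since $e^{-rt}\varphi(Y_t)=\frac1py^{-p}e^{\lambda t}M_t+Ke^{-rt}Y_t$, integration by parts gives
\begin{equation}\label{u}
u(y,s)-\varphi(y)=\sup_{\tau\le s}\Big[\frac\lambda p\,y^{-p}A(\tau)-rKy\,B(\tau)\Big],
\end{equation}
where
\[
A(\tau)=\E^\Q\int_0^\tau e^{\lambda t}dt,\qquad
B(\tau)=\E\int_0^\tau e^{-rt-aL_t}dt=\E^\Q\int_0^\tau e^{\lambda t-\kappa L_t}dt
\]
do not depend on $y$. In particular, $u-\varphi$ is convex and nonincreasing in $y$.

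Define the variable $\xi$ by $y^{-p-1}=z_0e^{\kappa\xi}$, so that $Y_t$ corresponds to $\xi+L_t$, and let $f(\xi)=1-e^{-\kappa\xi}$. Then $u=\varphi+\frac\lambda py^{-p}w$, where
\begin{equation}\label{w}
w(\xi,s)=\sup_{\tau\le s}\big[A(\tau)-e^{-\kappa\xi}B(\tau)\big]
=\sup_{\tau\le s}\E^\Q\int_0^\tau e^{\lambda t}f(\xi+L_t)\,dt\ \ge0 .
\end{equation}
The functions $A(\tau\wedge s)-e^{-\kappa\xi}B(\tau\wedge s)$ are locally Lipschitz in $(\xi,s)$, uniformly in $\tau$. Hence $w$ is locally Lipschitz.

We use two textbook facts on optimal stopping (see Peskir-Shiryaev (2006), Corollary 2.9 and Section 7). They apply because $w$ is continuous and the running reward is integrable, and they require no information about the free boundary.
\begin{itemize}
\item[(S1)] The time $\tau^*=\inf\{t\ge0: w(\xi+L_t,s-t)=0\}\le s$ is optimal in \eqref{w}.
\item[(S2)] In the open set $\{w>0\}$, the function $w$ is smooth and $\mathcal Pw=f$, where $\mathcal P=\p_s-\frac12\p_{\xi\xi}-m\p_\xi-\lambda$.
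\end{itemize}

\section{Simplifying the stopping condition}

By \eqref{w}, $w(\xi,s)=0$ exactly when $e^{\kappa\xi}A(\tau)\le B(\tau)$ for all $\tau\le s$. For $s>0$ this means $\xi\le\beta(s)$, where
\begin{equation}\label{index}
e^{\kappa\beta(s)}=\inf\Big\{\frac{B(\tau)}{A(\tau)}:\ \tau\le s,\ A(\tau)>0\Big\}.
\end{equation}

\begin{thm}\label{lip}\sl
Let $\Lambda(s)=(e^{\lambda s}-1)/\lambda$. For $0<s_1<s$,
\begin{gather}
-ms-e^{\lambda s}\sqrt s\ \le\ \beta(s)\ \le\ \frac1\kappa\log\frac{1-e^{-rs}}{r\Lambda(s)}\ <\ 0,\label{bounds}\\
0\ \le\ \beta(s_1)-\beta(s)\ \le\ \frac1\kappa\log\frac{\Lambda(s)}{\Lambda(s_1)}.\label{incr}
\end{gather}
Thus $\beta$ is nonincreasing and locally Lipschitz on $(0,\infty)$, with $\beta(0):=\beta(0+)=0$ and $\beta(\infty)=-\infty$.
\end{thm}

\noindent{\bf Proof:} The choice $\tau=s$ gives the upper bound in \eqref{bounds}. For any $\tau\le s$,
\[
\E^\Q\int_0^\tau\widetilde W_t^2\,dt\le\int_0^s\E^\Q\widetilde W_{t\wedge\tau}^2\,dt\le s\,\E^\Q\tau ,
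\]
so $\E^\Q\int_0^\tau|\widetilde W_t|\,dt\le\sqrt s\,\E^\Q\tau\le\sqrt s\,A(\tau)$ by the Cauchy-Schwarz inequality. Jensen's inequality for the probability measure $A(\tau)^{-1}e^{\lambda t}1_{\{t<\tau\}}\,dt\,d\Q$ now gives the lower bound:
\[
\frac1\kappa\log\frac{B(\tau)}{A(\tau)}\ \ge\ -\frac1{A(\tau)}\,\E^\Q\int_0^\tau e^{\lambda t}(mt+\widetilde W_t)\,dt\ \ge\ -ms-e^{\lambda s}\sqrt s .
\]

The first inequality in \eqref{incr} holds because a longer horizon admits more stopping times. For the second, let $\tau\le s$. The quotient
\[
\frac{A(\tau\wedge s_1)}{\Lambda(s_1)}=\frac1{\Lambda(s_1)}\int_0^{s_1}e^{\lambda t}\,\Q(\tau>t)\,dt
\]
is a weighted average over $[0,s_1]$ of the nonincreasing function $\Q(\tau>t)$. It is therefore at least $A(\tau)/\Lambda(s)$, the average over $[0,s]$. As $B(\tau\wedge s_1)\le B(\tau)$, we get
\[
e^{\kappa\beta(s_1)}\le\frac{B(\tau\wedge s_1)}{A(\tau\wedge s_1)}\le\frac{\Lambda(s)}{\Lambda(s_1)}\,\frac{B(\tau)}{A(\tau)} .
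\]
Take the infimum over $\tau$. \hfill$\Box$

\section{The free boundary of Problem \eqref{w}}

\begin{thm}\label{analytic}\sl
The function $\beta$ is real analytic and strictly decreasing on $(0,\infty)$.
\end{thm}

Two lemmas prepare the proof. The first gives smooth fit, and the second turns it into an equation for $\beta'$.

\begin{lem}\label{fit}\sl
On $\mathbb R\times(0,\infty)$ the function $w$ is $C^1$, it satisfies $\mathcal Pw=f\,1_{\{\xi>\beta(s)\}}$ in distributions, and
\begin{equation}\label{ws}
0\le e^{-\lambda s}\p_sw(\xi,s)\le\min\big\{1,\ (s^{-1/2}+2m)(\xi-\beta(s))^+\big\}.
\end{equation}
\end{lem}

\noindent{\bf Proof:} Let $d=\xi-\beta(s)>0$. For $t<\tau^*$ we have $\xi+L_t>\beta(s-t)\ge\beta(s)$. With $\Phi$ the standard normal distribution function, the law of the minimum of a Brownian motion with drift gives
\[
\Q(\tau^*>t)\le\Q\Big(\min_{[0,t]}L>-d\Big)
=\Phi\Big(\frac{mt+d}{\sqrt t}\Big)-e^{-2md}\,\Phi\Big(\frac{mt-d}{\sqrt t}\Big)\le(t^{-1/2}+2m)\,d .
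\]
Using $\tau^*\wedge s_1$ for a horizon $s_1<s$, we find
\[
0\le w(\xi,s)-w(\xi,s_1)\le A(\tau^*)-A(\tau^*\wedge s_1)=\int_{s_1}^se^{\lambda t}\,\Q(\tau^*>t)\,dt ,
\]
which proves \eqref{ws} where $w>0$. Next, with $\tau^*$ held fixed, $\zeta\mapsto A(\tau^*)-e^{-\kappa\zeta}B(\tau^*)$ touches $w(\cdot,s)$ from below at $\xi$. Hence
\[
0\le\p_\xi w=\kappa e^{-\kappa\xi}B(\tau^*)\le\kappa A(\tau^*)\le2\kappa e^{\lambda s}(\sqrt s+ms)\,d .
\]
So the gradient of the locally Lipschitz function $w$ tends to zero at the curve $\xi=\beta(s)$, and it vanishes for $\xi<\beta(s)$. Therefore $w\in C^1$. By (S2), $\p_{\xi\xi}w$ is locally bounded up to the curve. Since $\p_\xi w$ has no jump there, $\mathcal Pw$ carries no mass on the curve. \hfill$\Box$

\medskip
Fix $s_0>0$. For $\eta\in\mathbb R$ and $0\le t\le1$, we use the coordinates $\xi=\beta(s_0)+\eta-mt$, $s=s_0+t$. The boundary becomes the Lipschitz curve
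\[
\eta=\ell(t):=\beta(s_0+t)-\beta(s_0)+mt .
\]
Let $G(\eta,t)=(2\pi t)^{-1/2}e^{-\eta^2/(2t)}$ and put
\begin{align*}
v(\eta,t)&=e^{-\lambda s}\p_sw(\xi,s), & F(\eta,t)&=\int_0^\infty G(\eta-\zeta,t)\,v(\zeta,0)\,d\zeta,\\
c(\eta,t)&=e^{-\lambda s}f(\xi), & \psi(t)&=c(\ell(t),t)\,(\ell'(t)-m).
\end{align*}
The function $\psi$ is bounded and measurable. The function $c$ is entire, and $c(0,0)\ne0$ because $\beta(s_0)<0$.

\begin{lem}\label{volterra}\sl
For almost every $t\in(0,1)$,
\begin{equation}\label{second}
\psi(t)=\p_\eta F(\ell(t),t)-\int_0^t\p_\eta G\big(\ell(t)-\ell(\rho),t-\rho\big)\,\psi(\rho)\,d\rho .
\end{equation}
\end{lem}

\noindent{\bf Proof:} Differentiating the equation of Lemma \ref{fit} in $s$ gives $\mathcal P(\p_sw)=-f(\beta)\beta'\,\delta(\xi-\beta(s))$, that is,
\[
\p_tv-\tfrac12\p_{\eta\eta}v=-\psi(t)\,\delta(\eta-\ell(t)).
\]
It follows that
\begin{equation}\label{first}
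v(\eta,t)=F(\eta,t)-\int_0^tG(\eta-\ell(\rho),t-\rho)\,\psi(\rho)\,d\rho ,
\end{equation}
because the difference of the two sides is a bounded continuous solution of the heat equation with zero initial value. Integrate \eqref{first} over $\eta\le\ell(t)$, where $v=0$:
\[
\int_{-\infty}^{\ell(t)}F(\eta,t)\,d\eta=\int_0^tk(t,\rho)\,\psi(\rho)\,d\rho,\qquad
k(t,\rho)=\Phi\Big(\frac{\ell(t)-\ell(\rho)}{\sqrt{t-\rho}}\Big).
\]
We have $\p_tk=\ell'(t)G+\frac12\p_\eta G$, with $G$ and $\p_\eta G$ evaluated at $(\ell(t)-\ell(\rho),t-\rho)$. Since $\ell$ is Lipschitz, $k(\rho+,\rho)=\frac12$ and $|\p_tk|\le C(t-\rho)^{-1/2}$. By Fubini's theorem we may therefore differentiate for almost every $t$, and obtain
\[
\ell'(t)F(\ell(t),t)+\tfrac12\p_\eta F(\ell(t),t)=\tfrac12\psi(t)+\int_0^t\big(\ell'(t)G+\tfrac12\p_\eta G\big)\psi(\rho)\,d\rho .
\]
The two terms with the factor $\ell'(t)$ cancel, by \eqref{first} at $\eta=\ell(t)$. \hfill$\Box$

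\medskip
\noindent{\bf Proof of Theorem \ref{analytic}:} Let $s_0$ range over a compact interval $J\subset(0,\infty)$. By Theorem \ref{lip} and \eqref{ws}, all constants below can be chosen independently of $s_0\in J$.

The function $F$ is holomorphic for $\eta\in\mathbb C$ and $\mathrm{Re}\,t>0$. If $|\arg t|<\pi/4$, $|\eta|\le2|t|^{1/2}$ and $\zeta\ge0$, then
\[
\mathrm{Re}\,\frac{(\eta-\zeta)^2}{2t}\ \ge\ \frac{\zeta^2}{2\sqrt2\,|t|}-\frac{2\zeta}{|t|^{1/2}}-2\ \ge\ \frac{\zeta^2}{4|t|}-C .
\]
As $0\le v(\zeta,0)\le C\zeta$ by \eqref{ws}, this gives $|F(\eta,t)|\le C|t|^{1/2}$. Cauchy's estimates in $\eta$ yield
\begin{equation}\label{cauchy}
|\p_\eta F|\le C_1,\qquad|\p_{\eta\eta}F|\le C_1|t|^{-1/2}\qquad\mbox{for }|\arg t|<\pi/4,\ |\eta|\le|t|^{1/2}.
\end{equation}

Let $\mathcal X$ be either the complex space $L^\infty(0,\varepsilon)$ or the space of bounded holomorphic functions on the sector $\{0<|t|<\varepsilon,\ |\arg t|<\pi/4\}$, with the supremum norm. For $q\in\mathcal X$ and $0\le\theta<1$, set
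\[
q_\theta(t)=\frac1{1-\theta}\int_\theta^1q(\alpha t)\,d\alpha,\qquad \ell_q(t)=t\,q_0(t),\qquad \psi_q(t)=c(\ell_q(t),t)\,(q(t)-m).
\]
For $q=\ell'$ we have $\ell_q=\ell$ and $\ell(t)-\ell(\theta t)=(1-\theta)t\,q_\theta(t)$. After the substitution $\rho=\theta t$, equation \eqref{second} says that $\ell'$ is a fixed point of the map
\[
(\Gamma q)(t)=m+\frac1{c(\ell_q(t),t)}\bigg[\p_\eta F(\ell_q(t),t)
+\sqrt t\int_0^1\frac{q_\theta(t)\,e^{-(1-\theta)t\,q_\theta(t)^2/2}}{\sqrt{2\pi(1-\theta)}}\,\psi_q(\theta t)\,d\theta\bigg].
\]
Choose $R$ larger than both $\|\ell'\|_{L^\infty(0,1)}$ and $m+1+C_1/|c(0,0)|$, and let $\varepsilon\le R^{-2}$. The maps $q\mapsto q_\theta$ are linear of norm one. Thus, on the ball $\|q\|\le R$ of either space,
\[
|\ell_q(t)|\le R|t|\le|t|^{1/2},\qquad |\ell_q(t)-\ell_{\tilde q}(t)|\le|t|\,\|q-\tilde q\| .
\]
Regarding each part of $\Gamma$ as a function of $q$ on this ball, we obtain the following as $\varepsilon\to0$.
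\begin{itemize}
\item The factor $1/c(\ell_q(t),t)$ equals $1/c(0,0)+O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$.
\item By \eqref{cauchy}, the first term in the bracket is bounded by $C_1$ and has Lipschitz constant at most $C_1\sqrt\varepsilon$.
\item The second term has size and Lipschitz constant $O(\sqrt\varepsilon)$, because its integrand is $(1-\theta)^{-1/2}$ times a uniformly bounded and uniformly Lipschitz function of $q$.
\end{itemize}
Moreover, $\Gamma q$ is holomorphic when $q$ is. So for small $\varepsilon$ the map $\Gamma$ is a contraction of the ball into itself in both spaces. The holomorphic fixed point, restricted to $(0,\varepsilon)$, is a fixed point in $L^\infty(0,\varepsilon)$. By uniqueness it equals $\ell'$ almost everywhere.

Hence $\beta$ is analytic on $(s_0,s_0+\varepsilon)$. Since $\varepsilon$ is the same for all $s_0\in J$ and $J$ is arbitrary, $\beta$ is analytic on $(0,\infty)$. Being also nonincreasing and not constant, it is strictly decreasing. \hfill$\Box$

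\section{The free boundary of the original problem}

In the variable $y$ the boundary is $h(s)=(z_0e^{\kappa\beta(s)})^{\gamma-1}$, and $u(y,s)=\varphi(y)$ exactly when $y\ge h(s)$. The corresponding wealth is
\[
\bar g(s)=-\varphi'(h(s))=z_0e^{\kappa\beta(s)}-K .
\]
By Theorems \ref{lip} and \ref{analytic}, $\bar g$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, and strictly decreasing from $z_0-K>0$ to $-K$. Let $T^*$ be its unique zero, which does not depend on $T$. Since $\bar g(s)+K<pK/(e^{\lambda s}-1)$ by \eqref{bounds},
\[
0<T^*<\frac1\lambda\log\frac1{1-\gamma}.
\]

\begin{thm}\label{main}\sl
Assume \eqref{cond} and let $g(t)=\max\{\bar g(T-t),0\}$. For $x\ge0$ and $0\le t<T$, we have $V(x,t)=U(x+K)$ if and only if $x\le g(t)$. The free boundary $g$ is continuous and nondecreasing on $[0,T]$, and
\[
g(T)=z_0-K=\frac{rK}{\frac{a^2}{2}\frac1{1-\gamma}-r\frac{1-\gamma}{\gamma}}-K .
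\]
\begin{itemize}
\item[(1)] If $T\le T^*$, then $g$ is strictly increasing and real analytic on $[0,T)$. In particular, $g\in C[0,T]\cap C^\infty[0,T)$. For $t<T$ the function $V$ is $C^1$, and off the curve $x=g(t)$ it is smooth and solves \eqref{hjb}.
\item[(2)] If $T>T^*$, the conclusions of (1) hold with $T-T^*$ in place of the initial time $0$. On $[0,T-T^*]$ we have $g=0$, and $g\notin C^\infty[0,T)$.
\end{itemize}
\end{thm}

\noindent{\bf Proof:} Let $s=T-t>0$ and shift the initial time to $0$. Put $H_\rho=e^{-r\rho-aL_\rho}$. By It\^o's formula $HX$ is a local martingale, and it is nonnegative up to $\tau$, so $\E[H_\tau X_\tau]\le x$. Then \eqref{fenchel} gives
\begin{equation}\label{weak}
\E\big[e^{-r\tau}U(X_\tau+K)\big]\le\E\big[e^{-r\tau}\varphi(Y_\tau)\big]+y\,\E[H_\tau X_\tau]\le u(y,s)+xy,\qquad y>0 .
\end{equation}
By Lemma \ref{fit} and \eqref{u}, the function $-\p_yu(\cdot,s)$ is continuous and strictly decreasing. It is at least $-\varphi'$, with equality for $y\ge h(s)$. It therefore maps $(0,\infty)$ onto $(-K,\infty)$. Choose $y$ with $-\p_yu(y,s)=x$.

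Suppose first that $s\le T^*$. If $x\le\bar g(s)$, then $y\ge h(s)$ and $u(y,s)+xy=U(x+K)$. By \eqref{weak}, it is optimal to stop at once.

If $x>\bar g(s)$, then $y<h(s)$. Take $\tau^*$ from (S1) and put $\chi=-\varphi'(Y_{\tau^*})$. As $\xi+L$ stays above $\beta(s)$ until $\tau^*$, we have $\chi\ge\bar g(s)\ge0$. The function $z\mapsto\E[e^{-r\tau^*}\varphi(ze^{-aL_{\tau^*}})]$ touches $u(\cdot,s)$ from below at $y$, and equality of the derivatives there reads $\E[H_{\tau^*}\chi]=x$. By martingale representation, some portfolio with initial wealth $x$ satisfies
\begin{equation}\label{replicate}
H_\rho X_\rho=\E\big[H_{\tau^*}\chi\mid\mathcal F_\rho\big],\qquad \rho\le\tau^* .
\end{equation}
This wealth is nonnegative and gives equality throughout \eqref{weak}. Hence
\[
V(x,t)=u(y,s)+xy>\varphi(y)+xy\ge U(x+K).
\]

In both cases $V(x,t)=\min_{z>0}[u(z,s)+xz]$, and the unique minimizer $y$ depends continuously on $(x,s)$. So $V$ is $C^1$, with $\p_xV=y$ and $\p_tV=-\p_su$. Off the boundary, $u$ is smooth and $\p_{yy}u\ge\varphi''>0$, so $V$ is smooth and $\p_{xx}V=-1/\p_{yy}u$. The first entry of the minimum in \eqref{hjb} then equals
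\[
\p_su-\frac{a^2}2y^2\p_{yy}u+ru=\frac\lambda p\,y^{-p}\,(\mathcal Pw-f).
\]
This is zero for $\xi>\beta(s)$ and positive for $\xi<\beta(s)<0$. Thus \eqref{hjb} holds.

Now let $s>T^*$. A longer horizon cannot lower the value, so $V(x,t)\ge V(x,T-T^*)>U(x+K)$ for every $x>0$. If $x=0$, the bound $\E[H_\tau X_\tau]\le0$ forces $X_\tau=0$, and $V(0,t)=U(K)$.

We have identified the free boundary as $g$ for every $T$, and its properties follow from those of $\bar g$. Finally, suppose that $T>T^*$ and $g\in C^\infty[0,T)$. Then $\bar g$ and all its derivatives vanish at $T^*$, which is impossible for a nonconstant analytic function. \hfill$\Box$

\medskip
\noindent{\bf Remark:} For $T\le T^*$, the restriction of $u(y,T-t)$ to $y\le K^{\gamma-1}$ solves the obstacle problem (4.5) of Jian-Li-Yi (2014), so $g$ is the curve constructed there. Their gradient constraint $u-y\p_yu\ge U(K-\p_yu)$ follows from $u\ge\varphi$ and \eqref{fenchel} at $x=-\p_yu$. In deriving their (3.13) they assume that $V=U(x+K)$ near $x=0$. This is the step that fails for long horizons.

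\medskip
\noindent{\bf Remark:} If the constraint $X\ge0$ is relaxed to $X\ge-K$ up to time $\tau$, the free boundary is $\bar g(T-t)$ for every $T$, and so it is analytic on all of $[0,T)$. Indeed, \eqref{weak} still holds, because $HX$ is bounded below by the integrable variable $-K\sup_{\rho\le s}H_\rho$. The wealth in \eqref{replicate} is at least $-K$ for every $s$, because $\chi>-K$ and $H$ is a supermartingale.

\medskip
\noindent{\bf Financial meanings:} The manager liquidates as soon as wealth is at most $g(t)$, and this threshold rises as maturity approaches. With at least $T^*$ units of time left, every manager with positive wealth keeps investing.

\section{Concluding remark}

The dual reward of a fixed stopping time is linear in $y^{-p}$ and $y$. This gives both the convexity of $u-\varphi$ and the ratio \eqref{index}, which together replace the comparison arguments of the original proof. The passage from Lipschitz to analytic rests on two further facts: $\p_sw$ is bounded and vanishes at least linearly at the boundary, and the running reward is analytic and nonzero there.

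\end{document}
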